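# A Surface Area Law for the Capacity of Vector Gaussian Channels under Convex Peak Amplitude Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching high-SNR upper and lower bounds are derived on the capacity of multiple-input multiple-output (MIMO) channels with white Gaussian noise, a fixed and known channel matrix, and a compact convex input constraint. Let the noiseless output region have dimension $n\ge1$, volume $V$ and surface area $S$. Let $\sigma^2$ be the noise variance and put $t=\sigma S/V$. The capacity in nats is shown to be $\log\big(V/(2\pi e\sigma^2)^{n/2}\big)+\beta t$, with an error of at most $c_*t^2$. The constants $\beta$ and $c_*$ are the same for every region, channel matrix and dimension. The first is determined by the scalar channel, and the second is not evaluated. The estimate is informative for small $t$, and the order $t^2$ is optimal. For a fixed channel, the sphere packing bound exceeds the capacity by at least a multiple of $\mathrm{SNR}^{-1/3}$ at high signal-to-noise ratio (SNR), whereas the new bounds differ by $O(\mathrm{SNR}^{-1})$. The result is specialized to total amplitude and per-antenna constraints.

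## I. Introduction

Under an average power constraint, the capacity of a Gaussian channel has a closed form. A power amplifier instead confines each transmitted vector to a bounded region, and for this constraint no general formula is known.

Smith [2] showed that the optimal scalar input has finite support, and McKellips [3] gave a scalar upper bound that is tight at high SNR. Thangaraj, Kramer and Böcherer [4] treated balls, and Dytso et al. [5] treated general regions and channel matrices. Building on Jog and Anantharam [6], Favano, Ferrari, Magarini and Barletta [1] derived a sphere packing (SP) bound from the intrinsic volumes of the output region. They proved that its gap to the entropy power inequality (EPI) lower bound vanishes at high SNR for every convex constraint.

Later work includes bounds for constraints on antenna subsets [7], a characterization of capacity up to a constant factor [8], and fine estimates on the optimal scalar input and output [9]. To our knowledge, these results leave two questions open for a general convex region: what is the next term of the capacity, and how high must the SNR be before the volume term is accurate?

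### Contribution

We answer both questions with one parameter, the noise standard deviation times the surface-to-volume ratio of the output region. The correction to the volume term is a universal multiple of this parameter. The remainder is at most a universal multiple of its square. No smoothness or symmetry of the convex region is assumed, and no constant depends on the dimension.

Once the parameter is below an absolute threshold, the two new bounds are strictly tighter than the SP and EPI bounds. We do not compute this threshold, and we claim no improvement at low SNR. The form of the result is analogous to the two-term spectral estimate of Frank and Larson [14], which is uniform over convex domains of a given dimension.

### Structure of the Paper

Section II collects geometric and probabilistic tools. Section III defines the channel and Section IV recalls earlier bounds. Section V proves the new bounds and examines their gap. Section VI treats two transmitter configurations, and Section VII concludes.

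### Notation

Logarithms are natural and $u_\pm=\max(\pm u,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_s$ is the density of $\mathcal N(0,s)$. Convolution with $\mathcal N(0,sI)$, on $\mathbb R$ or $\mathbb R^n$, is denoted by $P_s$, and $P=P_1$. The vector $Z$ is standard Gaussian, and $\mathrm{Leb}_I$ is Lebesgue measure on $I$. Unless stated otherwise, $c$ and the constants in $O(\cdot)$ are absolute and may change from line to line.

## II. Preliminaries

Let $K\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. Its intrinsic volumes are $V_0,\dots,V_n$, its volume is $V=V_n$, and its surface area is $S=2V_{n-1}$. We use three facts from [10, Chs. 4 and 7].

- Intrinsic volumes are monotone and continuous in $K$.
- For $n\ge2$, $V_{n-1}^{1/(n-1)}$ is concave under Minkowski combinations.
- With $\kappa_i=\pi^{i/2}/\Gamma(1+i/2)$, the sequence $\kappa_iV_{n-i}/\binom ni$ is log-concave. Hence $\kappa_iV_{n-i}\le V(S/V)^i/i!$.

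The signed distance to $\partial K$, negative inside $K$, is
$$\delta(y)=\max_{\|\theta\|=1}\Big\{\langle y,\theta\rangle-\max_{x\in K}\langle x,\theta\rangle\Big\}.\tag{1}$$
It is convex and 1-Lipschitz. A maximizer $\theta(y)$ is a unit subgradient, so $\|\nabla\delta\|=1$ almost everywhere.

Suppose that $K$ is a polytope. Let $\Pi$ be the projection onto $K$, and let $k(y)$ be the codimension of the face whose relative interior contains $\Pi y$. Integration over the faces and their normal cones, as in Hadwiger's formula [11], gives
$$\int_{\{k=i\}}e^{-\delta_+^2/2}\,dy=(2\pi)^{i/2}V_{n-i}\le V\,\frac{(\sqrt2\,S/V)^i}{\sqrt{i!}},\tag{2}$$
where we used $\Gamma(1+i/2)\le\sqrt{i!}$.

For $x\in K$ and $Y=x+Z$, convexity gives $\|Y-\Pi Y\|^2\le\langle Y-\Pi Y,Z\rangle$. Since $\operatorname{div}(y-\Pi y)=k(y)$ almost everywhere, Gaussian integration by parts yields
$$\mathbb E\,\delta_+(x+Z)^2\le\mathbb E\,k(x+Z),\qquad x\in K.\tag{3}$$
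This is the degrees-of-freedom argument of Meyer and Woodroofe [12].

**Lemma 1.**

(a) Let $B\ge0$ be a 12-Lipschitz function of $Z$ and put $\bar B=\mathbb E\min(B,1)$. If $\bar B\le1/2$, then $\mathbb E[Be^{3B}]\le c\bar B$. Consequently, $\min(\mathbb EB,1)\le c\bar B$ in all cases.

(b) If $\log W$ is a 3-Lipschitz function of $Z$, then $\mathbb EW^2\le c(\mathbb EW)^2$ and $\mathbb EW\cdot\mathbb EW^{-1}\le c$.

*Proof.* We have $\Pr(B>1)\le\bar B=\Phi(-r)$ for some $r\ge0$. The Gaussian isoperimetric inequality [13] gives
$$\Pr(B>1+12s)\le\Phi(-r-s)\le\bar Be^{-s^2/2},\qquad s\ge0.$$
Integrating this tail, and using $Be^{3B}\le e^3B$ on $\{B\le1\}$, proves (a). Part (b) follows from Jensen's inequality and the bound $\mathbb Ee^{f-\mathbb Ef}\le e^{L^2/2}$ for $L$-Lipschitz functions $f$ of $Z$ [13]. ∎

## III. System Model

Consider the real channel
$$Y=\mathsf HX+\sigma Z,\qquad X\in\mathcal X,\tag{4}$$
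where $\mathcal X$ is compact and convex, and $\mathsf H$ is fixed and known at both ends. The capacity $C=\max I(X;Y)$ depends only on $\sigma$ and $K=\mathsf H\mathcal X$.

Noise orthogonal to the affine hull of $K$ is irrelevant. We therefore regard $K$ as a convex body in $\mathbb R^n$, where $n=\dim K\ge1$. This allows $\mathsf H$ to be rectangular or rank deficient. The full-rank $N\times N$ complex model of [1] has $n=2N$. For a fixed channel, the SNR is proportional to $\sigma^{-2}$. Define
$$C_0=\log\frac{V}{(2\pi e\sigma^2)^{n/2}},\qquad t=\frac{\sigma S}{V}.\tag{5}$$

For $\sigma=1$, let $\mathcal M=\exp\max h(Y)$, so that $C-C_0=\log(\mathcal M/V)$. The usual duality bound $h(Y)\le\mathbb Ef(Y)+\log\int e^{-f}$ shows that, for $f$ of at most quadratic growth,
$$Pf\le0\ \text{ on }K\quad\Longrightarrow\quad\mathcal M\le\int e^{-f}.\tag{6}$$
In the other direction, every finite nonzero measure $m\ge0$ on $K$ satisfies
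$$\mathcal M\ge\int(a-a\log a),\qquad a=Pm.\tag{7}$$
Indeed, if $m$ has mass $M$ and $a/M$ has entropy $h$, the integral equals $M(1+h-\log M)\le e^h$.

## IV. Previously Proposed Bounds

The EPI lower bound [5] is
$$\underline C_{\rm EPI}=\frac n2\log\Big(1+\frac{V^{2/n}}{2\pi e\sigma^2}\Big)\ge C_0.\tag{8}$$
After a change of variable, the upper bound of [1] reads
$$\overline C_{\rm SP}=\sup_{0\le\xi\le n}\inf_{\tau\in\mathbb R}\Big\{\log\sum_{j=0}^nV_je^{(j-n+\xi)\tau}+\frac\xi2\log\frac{2\pi e\sigma^2n}{\xi}\Big\}-\frac n2\log(2\pi e\sigma^2).\tag{9}$$
The tightness result of [1] is that $\overline C_{\rm SP}-\underline C_{\rm EPI}\to0$ as $\sigma\to0$ with $K$ fixed. For an interval, the corresponding error in [6] is $O(\sigma^{2/3})$.

For a fixed ball, the McKellips-type bound of [4] leaves a gap of order $\sigma$ to (8). Its test density depends only on the distance to the ball, and our upper bound starts from the same idea. Mourtada [8] identifies $\log\sum_jV_j(2\pi\sigma^2)^{-j/2}$ as a minimax regret. This also bounds $C$ from above, but it exceeds $C_0$ by at least $n/2$.

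## V. Surface Area Bounds

**Theorem 1.** *There are absolute constants $\beta\in(0,\sqrt{\pi e/2}\,]$ and $c_*<\infty$ such that, for every $n\ge1$, every convex body $K\subset\mathbb R^n$ and every $\sigma>0$,*
$$C_0+\beta t-c_*t^2\ \le\ C\ \le\ C_0+\beta t+c_*t^2.\tag{10}$$
*If $C_1(A)$ is the capacity for $K=[-A,A]$ and $\sigma=1$, then*
$$\beta=\lim_{A\to\infty}A\Big(C_1(A)-\log\frac{2A}{\sqrt{2\pi e}}\Big).$$
*In every dimension there is a body for which the remainder is not $o(t^2)$ as $\sigma\to0$.*

By scaling, we take $\sigma=1$. Capacity is monotone in $K$, while $V$ and $S$ are continuous. Inner and outer approximation therefore reduce (10) to polytopes.

Large $t$ is elementary. By (3), the function $f=(\delta_+^2-k)/2$ is admissible in (6). Then (8), (2) and the Cauchy–Schwarz inequality give
$$1\le\frac{\mathcal M}V\le\sum_{i\ge0}\frac{(\sqrt{2e}\,t)^i}{\sqrt{i!}}\le\sqrt2\,e^{2et^2}.$$
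This implies (10) for $t>1/4$.

In Sections V-A to V-E, $K$ is thus a polytope and $t\le1/4$. Since $\mathcal M/V\ge1$, (10) will follow by taking logarithms in
$$\mathcal M=V+\beta S+O(tS).\tag{11}$$
We solve the problem for a flat boundary, transfer the solution to $K$ through $\delta$, and bound the cost of the boundary not being flat. We use the weights
$$\omega(u)=(1+u_-)^{-3},\qquad\Omega(u)=\omega(u)(1+u_+)^2,\qquad\rho(u)=\omega(u)e^{-u_+}.$$
Their logarithms are 3-Lipschitz, and $\omega$ and $\Omega$ are nondecreasing.

### A. Boundary Profile

The next lemma describes an optimal input on a half-line. For intervals, Li [9, Props. 1, 2 and 7] uses the same normalization and obtains a stronger, stretched-exponential decay, also by testing the optimality condition against a weight. We include a proof of what is needed here.

**Lemma 2.** There is a measure $\mu\ge0$ on $(-\infty,0]$, with mass at most $c$ on every unit interval, such that $p=P\mu$ and $F=-\log p$ have the following properties.

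(a) $PF\le0$ on $(-\infty,0]$, with equality on $\operatorname{supp}\mu$.

(b) As $u\to-\infty$, $p-1$ and all its derivatives decay faster than every power of $|u|$.

(c) $1/c\le p(u)e^{u_+^2/2}\le c$ and $|F|+|F'|\le c\,\Omega$ on $\mathbb R$.

*Proof.* (a) Let $\mu_L$ be the optimal input law on $[-L,0]$ multiplied by $\mathcal M([-L,0])$. Put $p_L=P\mu_L$ and $F_L=-\log p_L$. Smith's optimality condition [2] states that $PF_L\le0$ on $[-L,0]$, with equality on the support.

The function $\log p_L(u)+u^2/2$ is convex. At a support point $x$, Jensen's inequality therefore gives $\log p_L(x)\le\frac12-PF_L(x)=\frac12$. So each unit interval has mass at most $\sqrt e/\varphi(1)$.

Jensen's inequality also gives $P_2\mu_L\ge e^{-PF_L}\ge1$ on $[-L,0]$. Together with the mass bound, this yields an absolute $R_0$ such that $\mu_L([x-R_0,x+R_0])\ge1$ for all $x\in[-L,0]$. Hence $p_L\ge1/c$ on $[-L,0]$ and $|F_L(u)|\le c(1+u^2)$ on $\mathbb R$.

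Let $\mu$ be a vague subsequential limit as $L\to\infty$. Both $p_L$ and $PF_L$ converge locally uniformly, and each point of $\operatorname{supp}\mu$ is a limit of support points. This proves (a). The preceding bounds pass to the limit, and each derivative of $p$ is bounded.

(b) Put $w=p-1$ and $\nu=\mu-\mathrm{Leb}_{(-\infty,0]}$. Let $\psi$ be smooth with support in $[-4,-1/2]$, and let $\psi_R=\psi(\cdot/R)$ for $R\ge1$. Fix an integer $J\ge2$. In this step, constants may depend on $J$ and $\psi$. Expanding $\psi_R$ by Taylor's formula inside the convolution gives, uniformly on $\mathbb R$,
$$P(\psi_R\nu)=\psi_Rw+\sum_{1\le j<J}\psi_R^{(j)}\,\mathcal L_jw+O(R^{-J}).\tag{12}$$
Here $\mathcal L_jw$ is a fixed linear combination of $w,\dots,w^{(j)}$, because $x^j\varphi(x)$ is a linear combination of $\varphi,\dots,\varphi^{(j)}$.

Choose $\psi\ge0$ with $\psi=1$ on $[-2,-1]$. By (a),
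$$\int P(\psi_R\nu)\log p=-\int\psi_R\,PF\,d\nu=\int\psi_R\,PF\,du\le0.$$
By the Gaussian tail, the part of the first integral outside $[-8R,-R/4]$ is $O(R^{-J})$. On the negative half-line, $w\log p\ge w^2/c$ and $|\log p|\le c|w|$. Put $\mathcal E(R)=\int_{-2R}^{-R}w^2$, and let $\|\cdot\|_R$ be the norm of $L^2([-4R,-R/2])$. Then (12) gives
$$\mathcal E(R)\le cR^{-1}\|w\|_R\sum_{i<J}\|w^{(i)}\|_R+cR^{1-J}.$$

Apply the interpolation inequality
$$\|w^{(i)}\|_R\le c_M\big(h^{-i}\|w\|_R+h^{M-i}\|w^{(M)}\|_R\big),\qquad 0<h\le1,\quad i<M,$$
with $h=R^{-1/(2J)}$ and $M$ large. It gives $\|w^{(i)}\|_R\le cR^{1/2}\|w\|_R+cR^{-J}$ for $i<J$. Therefore
$$\mathcal E(R)\le cR^{-1/2}\big(\mathcal E(R/2)+\mathcal E(R)+\mathcal E(2R)\big)+cR^{1-J}.$$
Start from $\mathcal E(R)\le cR$ and iterate. Since $J$ is arbitrary, $\mathcal E$ decays faster than every power. The same then holds for each $\|w^{(i)}\|_R$, and the one-dimensional Sobolev inequality proves (b).

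(c) For $u\le0$, the claims follow from (b) and $1/c\le p\le c$. For $u\ge0$,
$$p(u)e^{u^2/2}=\int e^{ux}\varphi(x)\,\mu(dx)\in\big[\varphi(0)\mu(\{0\}),\,p(0)\big].$$
This function is log-convex and nonincreasing. Hence $F'(u)-u$ is bounded for $u\ge0$, which gives the bound on $|F|+|F'|$.

It remains to show that $\mu(\{0\})>0$. By (a), $(PF)'$ vanishes at every negative support point. By Fubini's theorem,
$$\mu(\{0\})\,(PF)'(0)=\int(PF)'\,d\mu=\int F'p=-\int p'=1.\qquad∎$$

Fix one such $\mu$ and define
$$\beta=\int_{\mathbb R}\big(p(u)-1_{\{u<0\}}\big)\,du.\tag{13}$$

We also need a dyadic decomposition of $\nu$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Put
$$\chi_j=\chi(2^{-j}\cdot),\qquad\nu_0=\chi_0\nu,\qquad\nu_j=(\chi_j-\chi_{j-1})\nu\quad(j\ge1),\qquad I_j=[-2^{j+2},0].$$
The measure $\nu_j$ has total variation at most $c2^j$, and
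$$|P\nu_j(s)|\le c\,2^{-6j}(1+s_+)\,P1_{I_j}(s),\qquad s\in\mathbb R,\quad j\ge0.\tag{14}$$

To check (14), first let $j\ge1$. On $I_j$ we have $P1_{I_j}\ge1/c$, so (12) and Lemma 2(b) suffice. At distance $d>0$ from $I_j$, we have $|P\nu_j|\le c2^j\varphi(d+2^{j-1})$ and $P1_{I_j}\ge\varphi(d+1)$, which again suffices.

For $j=0$, the bound is immediate on $I_0$. To the left of $I_0$, use $|P\nu_0|\le c\varphi(d+2)$. For $s>0$, use $|P\nu_0(s)|\le c\varphi(s)\le c(1+s)P1_{I_0}(s)$.

### B. Parallel Bodies

Let $K_u=\{\delta\le u\}$. For $u>\min\delta$, let $\Sigma_u$ be the surface measure on $\partial K_u$; otherwise put $\Sigma_u=0$. Write $S(u)$ for its total mass, so that $S(0)=S$. By the coarea formula, Lebesgue measure equals $\int\Sigma_u\,du$.

**Lemma 3.** For all $u\in\mathbb R$ and $v\le0$,
$$|S(u)-S|\le2t|u|\,e^{u_+/2}S,\tag{15}$$
$$\|P\Sigma_v-\varphi(\delta-v)\|_{L^1(\mathbb R^n)}\le c(1+|v|)\,tS.\tag{16}$$

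*Proof.* Convexity of $\delta$ gives $K_{\lambda u+(1-\lambda)v}\supseteq\lambda K_u+(1-\lambda)K_v$. Thus $S(u)$ is nondecreasing and log-concave on $(\min\delta,\infty)$. For $n=1$ it is constant there.

Put $u_0=-1/(2t)$. Then $\operatorname{Vol}(K_{u_0})\ge V-|u_0|S=V/2$. Let $\lambda_0$ be the right derivative of $\log S(u)$ at $u_0$. If $\lambda_0>0$, log-concavity gives
$$\frac V2\le\int_{-\infty}^{u_0}S(u_0)e^{\lambda_0(u-u_0)}\,du\le\frac S{\lambda_0}.$$
So $\lambda_0\le2t$, and
$$0\le S'(u)\le2tS(u)\le2tSe^{u_+/2}\qquad\text{for a.e. }u>u_0.\tag{17}$$
This proves (15) for $u\ge u_0$. For $u<u_0$, (15) holds because $2t|u|>1$.

If $v<-1/(4t)$, then (16) holds because both terms have norm at most $cS$. Assume now that $v\ge-1/(4t)$.

The distributional Laplacian $\Delta\delta$ is a nonnegative measure. For smooth $\phi$, the product rule gives $\Delta[\phi(\delta)]=\phi''(\delta)+\phi'(\delta)\Delta\delta$. The image of $\Delta\delta$ under $\delta$ is the Stieltjes measure $dS(u)$, since for compactly supported $\phi$,
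$$\int\phi(\delta)\,d\Delta\delta=-\int\phi'(\delta)\,dy=\int\phi\,dS.$$

For $0<s<1$, it follows that
$$\frac d{ds}P_{1-s}\big[\varphi_s(\delta-v)\big]=-\frac12P_{1-s}\big[\varphi_s'(\delta-v)\,\Delta\delta\big].$$
The differentiated expression tends pointwise to $P\Sigma_v$ as $s\to0$, and to $\varphi(\delta-v)$ as $s\to1$. The norm in (16) is therefore at most
$$\frac12\int_0^1\!\!\int|\varphi_s'(u-v)|\,dS(u)\,ds.$$
By (17), the range $u>u_0$ contributes at most $cs^{-1/2}tS$ to the inner integral. The range $u\le u_0$ has $dS$-mass at most $S$, and there $|\varphi_s'(u-v)|\le c|u-v|^{-2}\le ct^2$. Integrating over $s$ proves (16). ∎

By (15) and the coarea formula, every function $\phi$ with $|\phi|\le c\rho$ satisfies
$$\int\phi(\delta)\,dy=S\int\phi\,du+O(tS).\tag{18}$$
Applying this to $\phi=p-1_{\{u<0\}}$ gives
$$\int q=V+\beta S+O(tS),\qquad\text{where }q=p(\delta).\tag{19}$$

### C. Curvature Correction

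Given $x\in\mathbb R^n$, put $u=\delta(x)$, $\theta=\theta(x)$ and $Y=x+Z$. Decompose $Z=G\theta+Z^\perp$, where $G\sim\mathcal N(0,1)$ and $Z^\perp\perp\theta$ are independent. Define
$$\Lambda(z)=\delta(x+z)-u-\langle\theta,z\rangle.$$
This function is nonnegative, convex and 2-Lipschitz. It vanishes at $0$ and is nonincreasing in the direction $\theta$.

We have $\delta(Y)=u+G+\Lambda(Z)$, whereas a half-space would give $u+G$. We measure the discrepancy by
$$b_r(x)=\mathbb E\Lambda(rZ)=\mathbb E\delta(x+rZ)-\delta(x),$$
$$\varepsilon(x)=\mathbb E\big[(1+G_+)\,|F(\delta(Y))-F(u+G)|\big].$$
Each $b_r$ is nonnegative and 2-Lipschitz in $x$. The following lemma is used in both directions of (11).

**Lemma 4.** For a sufficiently large absolute constant $c_1$, the function
$$g=c_1\big[\omega(\delta)\min(b_3,1)+(k-1)_+\big]$$
satisfies
$$\varepsilon\le Pg\ \text{ on }K,\qquad\int q\,(e^g-1)\le c\,tS.$$

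*Proof. Step 1: curvature seen from the input is also seen from the output.* We claim that
$$\mathbb E\big[\min(b_3(Y),1)\,1_{\{G\ge0\}}\big]\ge\min(b_1(x),1)/c.\tag{20}$$
Let $Z^*=|G|\theta+Z^\perp$, and let $Z'=G'\theta+Z'^\perp$ be an independent copy of $Z$. Then
$$\mathbb Eb_3(x+Z^*)=\mathbb E\Lambda(Z^*+3Z')-\mathbb E\Lambda(Z^*).$$
Monotonicity in the direction $\theta$ gives $\mathbb E\Lambda(Z^*)\le b_1(x)$.

Since $(s-|G|)^2\le2s^2+2G^2$, the density of $|G|+3G'$ is at least $e^{-1/9}/\sqrt2$ times that of $3G/\sqrt2$. The component of $Z^*+3Z'$ orthogonal to $\theta$ has variance $10$ per coordinate. By convexity, lowering this variance to $9/2$ cannot increase the mean of $\Lambda$. Finally, $\Lambda\ge0$ and $\Lambda(\lambda z)\ge\lambda\Lambda(z)$ for $\lambda\ge1$. Hence
$$\mathbb E\Lambda(Z^*+3Z')\ge\frac{e^{-1/9}}{\sqrt2}\,\mathbb E\Lambda\Big(\frac{3Z}{\sqrt2}\Big)\ge\frac32e^{-1/9}\,b_1(x)\ge\frac43\,b_1(x).$$
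Thus $\mathbb Eb_3(x+Z^*)\ge b_1(x)/3$. The vector $Z^*$ is a 1-Lipschitz function of $Z$, and its law is that of $Z$ given $G\ge0$. Lemma 1(a) now gives (20).

*Step 2: points $x\in K$ with $b_1(x)\le1/2$.* Write $\Lambda=\Lambda(Z)$. Since $u\le0$, Lemma 2(c) gives $|F'|\le c\,\omega(u)e^{3G_++3\Lambda}$ on $[u+G,u+G+\Lambda]$. Given $Z^\perp$, the variable $\Lambda e^{3\Lambda}$ is nonincreasing in $G$, while $(1+G_+)e^{3G_+}$ is nondecreasing. Chebyshev's association inequality and Lemma 1(a) yield
$$\varepsilon(x)\le c\,\omega(u)\,\mathbb E[\Lambda e^{3\Lambda}]\le c\,\omega(u)\,b_1(x).$$
On $\{G\ge0\}$ we have $\omega(\delta(Y))\ge\omega(u)$. So (20) gives $\varepsilon(x)\le Pg(x)$ when $c_1$ is large.

*Step 3: points $x\in K$ with $b_1(x)>1/2$.* Both $|F(\delta(Y))|$ and $|F(u+G)|$ are at most $c\,\Omega(\delta(Y))$. Put $W=\omega(\delta(Y))$. The Cauchy–Schwarz inequality, Lemma 1(b) and (3) give
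$$\varepsilon(x)\le c\,\mathbb E\Omega(\delta(Y))\le c\,\mathbb E\big[W+\delta_+(Y)^2\big]\le c\,\mathbb E\big[W+(k(Y)-1)_+\big].$$
The last step also uses $W=1$ on $\{k(Y)\ge1\}$.

Let $B=\min(b_3(Y),1)$. By (20) and the Cauchy–Schwarz inequality,
$$1/c\le(\mathbb EB)^2\le\mathbb E[WB]\,\mathbb EW^{-1}.$$
Lemma 1(b) then gives $\mathbb EW\le c\,\mathbb E[WB]$. Again $\varepsilon(x)\le Pg(x)$ when $c_1$ is large. Fix such a $c_1$.

*Step 4: the integrated curvature is small.* We show that
$$\int\rho(\delta)\min(b_3,1)\,dx\le c\,tS.\tag{21}$$
Let $\Theta(v)=-\int_v^\infty\rho$ and $D=P_{36}[\Theta(\delta)]-(P_{36}\Theta)(\delta)$. The function $\Theta(\delta)$ is integrable on $\mathbb R^n$, and convolution preserves its integral. Hence $\int D=\int\phi(\delta)$, where $\phi=\Theta-P_{36}\Theta$. Since $|\phi|\le c\rho$ and $\int\phi\,du=0$, (18) gives $\int D\le c\,tS$.

For fixed $x$, put $\alpha(s)=\mathbb E\Lambda(s\theta+6Z^\perp)$, a 2-Lipschitz function of $s$. Apply Lemma 1(a) conditionally on $G$ to obtain
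$$D(x)=\mathbb E\int_0^{\Lambda(6Z)}\rho(u+6G+r)\,dr\ \ge\ \frac{\rho(u)}c\,T,$$
where
$$T=\int\min(\alpha(s),1)\,e^{-3|s|-s^2/72}\,ds.$$

If $\alpha(0)>3$, then $\alpha\ge1$ on $[-1,1]$, so $T\ge1/c$. Otherwise $\alpha(s)\le(3+2|s|)\min(\alpha(s),1)$, and convexity gives
$$b_3(x)\le\mathbb E\alpha(3G)\le c\int\alpha(s)e^{-s^2/18}\,ds\le cT.$$
In both cases $\rho(\delta)\min(b_3,1)\le cD$, which proves (21).

*Step 5: the cost of the correction.* On $\{k\le1\}$ we have $g\le c_1$, so $q(e^g-1)\le c\rho(\delta)\min(b_3,1)$ and (21) applies. On the complement, Lemma 2(c) and (2) give
$$\int_{\{k\ge2\}}qe^g\le cV\sum_{i\ge2}\frac{(\sqrt2\,e^{c_1}t)^i}{\sqrt{i!}}\le c\,t^2V=c\,tS.\qquad∎$$

### D. Upper Bound

Take $f=F(\delta)-g$. For $x\in K$, Lemmas 2(a) and 4 give
$$Pf(x)\le(PF)(\delta(x))+\varepsilon(x)-Pg(x)\le0.$$
By (6), (19) and Lemma 4,
$$\mathcal M\le\int q+\int q\,(e^g-1)\le V+\beta S+c\,tS.$$

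### E. Lower Bound

We cut $K$ into segments normal to its boundary. Each segment carries as much of the half-line input as its length allows.

*The input.* Let $z$ lie in the relative interior of a facet with outer unit normal $\theta_z$, and put
$$\ell(z)=\max\{r\ge0:\delta(z-r\theta_z)=-r\}.$$
Inside $K$, $\delta$ is the maximum of the signed distances to the facet hyperplanes. For $v\le0$, the points $z+v\theta_z$ with $\ell(z)>|v|$ are exactly the points of $\{\delta=v\}$ at which a single facet attains that maximum. Thus $\Sigma_v$ is the image of surface measure on $\{\ell>|v|\}$ under $z\mapsto z+v\theta_z$.

It follows that $\mathrm{Leb}_K$ is obtained by placing $\mathrm{Leb}_{[-\ell(z),0]}$ on each line $s\mapsto z+s\theta_z$ and integrating over $z\in\partial K$. Moreover, (15) gives
$$\operatorname{area}\{\ell\le r\}=S-S(-r)\le2trS.\tag{22}$$

On the line through $z$, place instead the measure
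$$m_z=\mathrm{Leb}_{[-\ell(z),0]}+\sum_{j:\,2^{j+2}<\ell(z)}\nu_j=\chi_z\mu+(1-\chi_z)\,\mathrm{Leb}_{[-\ell(z),0]}.$$
Here $\chi_z=\chi_j$ for the largest index $j$ in the sum, and $\chi_z=0$ if the sum is empty. Integrating over $z$ gives a finite nonnegative measure $m$ on $K$. Put $a=Pm$.

Since $a\log(a/q)\le(a-q)^2/q+a-q$, inequality (7) gives
$$\mathcal M\ge\int q-\int\frac{(a-q)^2}q+\int aF(\delta).\tag{23}$$
In view of (19), it remains to show that the last two integrals are $O(tS)$.

*The quadratic term.* Let $s_z(y)=\langle y-z,\theta_z\rangle$, so that $s_z\le\delta$ by (1). Let $\gamma_z(y)$ be the $(n-1)$-dimensional standard Gaussian density at the component of $y-z$ orthogonal to $\theta_z$. Then $a-q=r_*+\sum_{j\ge0}r_j$, where
$$r_*=P1_K-\Phi(-\delta),\qquad r_j=\int_{\{\ell>2^{j+2}\}}\gamma_z\,(P\nu_j)(s_z)\,dz-(P\nu_j)(\delta).$$

Comparison with a supporting half-space, and Lemma 2(c), give
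$$P1_K\le\Phi(-\delta),\qquad(1+\delta_+)\Phi(-\delta)\le cq.\tag{24}$$
Hence $|r_*|\le cq$. Also $\|r_*\|_1=\int\Phi(-\delta)-V\le c\,tS$ by (18).

The segments in the integral defining $r_j$ contain $I_j$. By (14) and $s_z\le\delta$, that integral is at most $c2^{-6j}(1+\delta_+)P1_K$ in absolute value. Using (14) also for the second term of $r_j$, and then (24), we obtain
$$|r_j|\le c\,2^{-6j}q.$$

For the $L^1$ norm, write $r_j=\int\big(P\Sigma_v^{(j)}-\varphi(\delta-v)\big)\,\nu_j(dv)$, where $\Sigma_v^{(j)}$ is the part of $\Sigma_v$ carried by segments longer than $2^{j+2}$. By (22), the omitted part has mass at most $c2^jtS$. The measure $\nu_j$ is supported in $[-2^{j+1},0]$ and has total variation at most $c2^j$. So (16) gives
$$\|r_j\|_1\le c\,4^j\,tS.$$

Multiplying the pointwise and $L^1$ estimates gives $\int r_*^2/q\le c\,tS$ and $\int r_j^2/q\le c\,2^{-4j}tS$. The triangle inequality in $L^2(q^{-1}dy)$ now yields
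$$\int\frac{(a-q)^2}q\le c\,tS.$$

*The linear term.* Separating the normal and tangential noise on each line, we have
$$\int aF(\delta)=\int_{\partial K}\int_{\mathbb R}Pm_z(s)\;\mathbb EF\big(\delta(z+s\theta_z+Z^\perp)\big)\,ds\,dz.$$
By (14), $Pm_z(s)\le c(1+s_+)P1_{[-\ell(z),0]}(s)$. Write $s=u+G$ with $u\in[-\ell(z),0]$, so that $s_+\le G_+$. Replacing the expectation by $F(s)$ then changes the double integral by at most
$$c\int_K\varepsilon\le c\int g\,P1_K\le c\int gq\le c\,tS,$$
by Lemma 4 and (24).

After the replacement, the inner integral is $\int PF\,dm_z$. By Lemma 2(a), this equals $\int_{-\ell(z)}^0(1-\chi_z)PF\,du$. We have $|PF|\le c\,\omega$ on $(-\infty,0]$. If $\ell(z)>4$, we also have $\chi_z=1$ on $[-\ell(z)/8,0]$. The inner integral is therefore $O((1+\ell(z))^{-2})$ for every $z$. By (22),
$$\int_{\partial K}\frac{dz}{(1+\ell(z))^2}=\int_0^\infty\frac{2\operatorname{area}\{\ell\le r\}}{(1+r)^3}\,dr\le c\,tS.$$
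Thus (23) gives $\mathcal M\ge V+\beta S-c\,tS$. This completes the proof of (11) and (10).

### F. Asymptotic Gap

*The constant $\beta$.* For $K=[-A,A]$ and $\sigma=1$ we have $t=1/A$, so (10) gives the limit in Theorem 1. In particular, (13) does not depend on the choice of $\mu$. McKellips' bound $C_1(A)\le\log(1+2A/\sqrt{2\pi e})$ [3], [4] gives $\beta\le\sqrt{\pi e/2}$.

For $K=[0,L]$ with $L\ge1$, apply (7) with $a=P1_K\le1$. On $[-1,0]$ we have $\varphi(2)\le a\le1/2$, so $\mathcal M\ge L-\int a\log a\ge L+1/c$. Hence $\beta>0$.

*Optimality of the remainder.* For $K=[0,L]$, the function $f(y)=F(y-L)+F(-y)$ is admissible in (6). Splitting the integral at $L/2$ and using Lemma 2(b),
$$\mathcal M\le\int p(y-L)\,p(-y)\,dy=L+2\beta+O(L^{-2}).$$
With $t=2/L$, this gives $C-C_0\le\beta t-\beta^2t^2/2+O(t^3)$. The quantities $C$, $C_0$ and $t$ are additive under Cartesian products. Thus the cube $[0,L]^n$ satisfies
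$$C-C_0-\beta t\le-\frac{\beta^2t^2}{2n}+O(t^3)\qquad\text{as }t\to0.$$
This completes the proof of Theorem 1. ∎

We now compare (10) with the bounds of Section IV, for general $\sigma$.

**Corollary 1.** *For every convex body in every dimension, and every $\sigma$ with $t<1$,*
$$\overline C_{\rm SP}-C\ge\tfrac12\,t^{2/3}\log\frac{\pi en}2-\beta t-c_*t^2,\qquad C-\underline C_{\rm EPI}=\beta t+O(t^2).$$
*There is an absolute $t_0>0$ such that, for $t\le t_0$, the bounds in (10) are strictly tighter than (8) and (9).*

*Proof.* Keep only the terms $j=n$ and $j=n-1$ in (9). For $0<\xi<1$, the weighted arithmetic–geometric mean inequality gives
$$Ve^{\xi\tau}+\frac S2e^{(\xi-1)\tau}\ge V\Big(\frac S{2V\xi}\Big)^\xi.$$
Therefore
$$\overline C_{\rm SP}-C_0\ge\frac\xi2\log\frac{\pi en\,t^2}{2\xi^3},$$
and we take $\xi=t^{2/3}$.

The isoperimetric inequality and $\kappa_n^{1/n}\ge2/\sqrt n$ give $t^2\ge4n\sigma^2V^{-2/n}$. Hence $0\le\underline C_{\rm EPI}-C_0\le\pi e\,t^2/4$. All the claims follow from these two estimates and (10). ∎

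For a fixed channel at high SNR, the error of the SP bound is thus at least of order $\mathrm{SNR}^{-1/3}$. The error of the EPI bound is exactly of order $\mathrm{SNR}^{-1/2}$. The gap in (10) is of order $\mathrm{SNR}^{-1}$.

Theorem 1 also locates the high-SNR regime. For fixed $K$, the difference $C-C_0=\max h(Y)-\log V$ is nondecreasing in $\sigma$, so (10) implies $C-C_0\ge\min(t,1)/c$. Consequently, along any sequence of convex bodies, dimensions and noise levels, $C-C_0\to0$ if and only if $t\to0$.

## VI. Practical Cases

Consider an $N\times N$ complex system with an invertible channel matrix $\widetilde{\mathsf H}$ and noise variance $2\sigma^2$ per complex entry. Let $\mathsf H$ be its real representation. If $\theta_x$ is the outer unit normal of $\mathcal X$ at $x$, a linear change of variables gives
$$t=\frac{\sigma}{\operatorname{Vol}(\mathcal X)}\int_{\partial\mathcal X}\|\mathsf H^{-T}\theta_x\|\,dx.\tag{25}$$
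The bounds need only $V_n$ and $V_{n-1}$, whereas (9) needs every intrinsic volume.

### A. Total Amplitude Constraint

Let $\mathcal X$ be the ball of radius $A$, and let $U$ be uniform on the unit sphere of $\mathbb R^{2N}$. By (25),
$$t_{\rm TA}=\frac{2N\sigma}A\,\mathbb E\|\mathsf H^{-T}U\|.$$
Theorem 1 becomes
$$\Big|\,C-\log\frac{|\det\widetilde{\mathsf H}|^2A^{2N}}{N!\,(2e\sigma^2)^N}-\beta t_{\rm TA}\Big|\le c_*t_{\rm TA}^2.$$

### B. Per-Antenna Constraint

Let $\mathcal X$ be a product of discs with radii $A_1,\dots,A_N$. The part of $\partial\mathcal X$ where the $i$th constraint is active has area $2\operatorname{Vol}(\mathcal X)/A_i$. There the normal is a complex phase times the $i$th coordinate vector. So $\|\mathsf H^{-T}\theta_x\|$ equals the norm $d_i$ of the $i$th row of $\widetilde{\mathsf H}^{-1}$, whatever the phase. Hence
$$t_{\rm PA}=2\sigma\sum_{i=1}^N\frac{d_i}{A_i},$$
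and
$$\Big|\,C-\log|\det\widetilde{\mathsf H}|^2-\sum_{i=1}^N\log\frac{A_i^2}{2e\sigma^2}-\beta t_{\rm PA}\Big|\le c_*t_{\rm PA}^2.$$
The number $\sigma d_i$ is the noise standard deviation, per real component, of the $i$th stream after zero forcing. In [1], this constraint is handled by replacing the intermediate intrinsic volumes with those of larger sets. Here the geometric quantities are exact and require one matrix inversion.

## VII. Conclusion

For a Gaussian channel with a fixed, known matrix and a compact convex constraint, the first correction to the high-SNR capacity is $\beta\sigma S/V$. The remainder is quadratic in $\sigma S/V$, uniformly over regions, matrices and dimensions, and this order is optimal. This sharpens the vanishing gap of [1] to a two-term formula with matching converse and achievability bounds. The constant $\beta$ is characterized by the scalar channel but is not given in closed form. A useful numerical value of $c_*$, which is needed to evaluate the bounds at a given SNR, remains to be found.

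## References

[1] A. Favano, M. Ferrari, M. Magarini, and L. Barletta, "A sphere packing bound for vector Gaussian fading channels under peak amplitude constraints," arXiv:2111.13179, 2021.

[2] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Information and Control*, vol. 18, pp. 203–219, 1971.

[3] A. L. McKellips, "Simple tight bounds on capacity for the peak-limited discrete-time channel," in *Proc. IEEE Int. Symp. Inf. Theory*, 2004, p. 348.

[4] A. Thangaraj, G. Kramer, and G. Böcherer, "Capacity bounds for discrete-time, amplitude-constrained, additive white Gaussian noise channels," arXiv:1511.08742, 2015.

[5] A. Dytso, M. Goldenbaum, S. Shamai, and H. V. Poor, "Upper and lower bounds on the capacity of amplitude-constrained MIMO channels," arXiv:1708.09517, 2017.

[6] V. Jog and V. Anantharam, "A geometric analysis of the AWGN channel with a $(\sigma,\rho)$-power constraint," arXiv:1504.05182, 2015.

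[7] A. Favano, M. Ferrari, M. Magarini, and L. Barletta, "The capacity of fading vector Gaussian channels under amplitude constraints on antenna subsets," arXiv:2207.01266, 2022.

[8] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[9] L. Li, "Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow," arXiv:2612.10235, 2026.

[10] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[11] H. Hadwiger, "Das Wills'sche Funktional," *Monatshefte für Mathematik*, vol. 79, 1975.

[12] M. Meyer and M. Woodroofe, "On the degrees of freedom in shape-restricted regression," *Annals of Statistics*, vol. 28, 2000.

[13] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[14] R. L. Frank and S. Larson, "Two-term spectral asymptotics for the Dirichlet Laplacian in a Lipschitz domain," *J. Reine Angew. Math.*, vol. 766, 2020.
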